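# A SHORT PROOF OF MASON'S EXPONENTIAL INEQUALITY FOR THE WEIGHTED APPROXIMATION TO THE UNIFORM EMPIRICAL PROCESS

Claude

*Autonomous unpublished manuscript*

Mason (2001a) proved an exponential tail bound for the weighted distance between the uniform empirical process and a suitably constructed Brownian bridge. His proof starts from the Mason and van Zwet (1987) refinement of the Komlós–Major–Tusnády inequality, which in turn rests on a sharp normal approximation to binomial tails. We give a short proof of the whole chain, for the full range of weights, assuming only textbook properties of the Brownian bridge. A comparison with a lognormal variable replaces the binomial tail estimates, and a single one-step inequality controls the dyadic construction.

*AMS subject classifications:* 60F17, 60E15.
*Keywords and phrases:* KMT, Tusnády's lemma, weighted approximation, likelihood ratio order.

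## 1 Introduction and statement of results

Write $G_n$ for the empirical distribution function of the first $n$ terms of a sequence $U_1,U_2,\dots$ of independent uniform $(0,1)$ variables. Given a Brownian bridge $B_n$ on the same space, put

$$\alpha_n(t)=\sqrt n\{G_n(t)-t\},\qquad D_n(t)=\sqrt n\{\alpha_n(t)-B_n(t)\},\qquad 0\le t\le1. \tag{1}$$

Komlós, Major and Tusnády [KMT] (1975) constructed bridges for which $D_n$ is uniformly of order $\log n$. Mason and van Zwet (1987) showed that it is smaller near the ends of the interval.

**Theorem 1.1** *There are constants $a,b,c>0$ and a joint construction of $U_1,U_2,\dots$ and Brownian bridges $B_1,B_2,\dots$ such that, whenever $1\le d\le n$ and $x\in\mathbb R$,*

$$P\Big\{\sup_{0\le t\le d/n}|D_n(t)|\ge a\log d+x\Big\}\le be^{-cx} \tag{2}$$

*and*

$$P\Big\{\sup_{1-d/n\le t\le 1}|D_n(t)|\ge a\log d+x\Big\}\le be^{-cx}. \tag{3}$$

For $0\le\nu<1/2$, $n\ge2$ and $1\le d\le n/2$, consider the weighted distances

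$$\Delta^{(1)}_{n,\nu}(d)=\sup_{d/n\le t\le1}\frac{n^\nu|\alpha_n(t)-B_n(t)|}{t^{1/2-\nu}},\qquad
\Delta^{(2)}_{n,\nu}(d)=\sup_{0\le t\le1-d/n}\frac{n^\nu|\alpha_n(t)-B_n(t)|}{(1-t)^{1/2-\nu}}$$

and

$$\Delta_{n,\nu}(d)=\sup_{d/n\le t\le1-d/n}\frac{n^\nu|\alpha_n(t)-B_n(t)|}{(t(1-t))^{1/2-\nu}}.$$

Our goal is the main theorem of Mason (2001a), which we obtain in the following form.

**Theorem 1.2** *Take any probability space on which the conclusion of Theorem 1.1 holds with constants $a,b,c$. For $0\le\nu<1/2$ set $A_\nu=4b$ and $C_\nu=(2ac+4)/(1/2-\nu)$. Then for $n\ge2$, $1\le d\le n/2$ and $x\ge0$,*

$$P\{\Delta^{(i)}_{n,\nu}(d)\ge x\}\le A_\nu\exp(d^{1/2-\nu}C_\nu)\exp(-d^{1/2-\nu}cx),\qquad i=1,2, \tag{4}$$

*and*

$$P\{\Delta_{n,\nu}(d)\ge x\}\le A_\nu\exp(d^{1/2-\nu}C_\nu)\exp(-d^{1/2-\nu}cx/\sqrt2). \tag{5}$$

This contains Mason's statement, which has $c/2$ in place of $c$ in (4), and $2A_\nu$ and $c/4$ in place of $A_\nu$ and $c/\sqrt2$ in (5). All three inequalities, for every $\nu$ and $d$, will be read off from the tail of one random variable.

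**Proposition 1.1.** *On a space as in Theorem 1.2, let $\lambda=2a+4/c$ and*

$$R_n=\sup_{0\le t\le1}\big\{|D_n(t)|-\lambda\log(1+nt(1-t))\big\}. \tag{6}$$

*Then $R_n\ge0$, and $P\{R_n\ge x\}\le4be^{-cx}$ for all $n\ge1$ and $x\in\mathbb R$.*

The passage from Theorem 1.1 to Theorem 1.2 is a union bound, here as in Mason's paper. The difficulty lies in Theorem 1.1, which Mason quotes and which we prove in full. Its proof has two steps, and these are where the main simplifications occur.

The first step couples a symmetric binomial variable with a normal one, through an inequality of the type due to Tusnády (1977). Bretagnolle and Massart (1989) proved Tusnády's inequality by a delicate use of Stirling's formula; see also Massart (2002). Mason (2001b) works from a large deviation expansion, and Carter and Pollard (2004) from the beta integral and bounds on ratios of normal tails. Zubkov and Serov (2013), following Alfers and Dinges (1984), obtain sharp binomial bounds from the beta integral by differentiating in the success probability. Chatterjee (2012) gets an exponential moment version from Stein's method and a fixed point theorem. Krishnapur (2020) compares walks of lengths $m$ and $4m$ and passes to a limit. Lemma 3.1 below needs only the ratio of two consecutive binomial coefficients and the logarithmic derivative of a lognormal density. No normalizing constant has to be estimated.

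The second step adds up the errors in the dyadic construction. Lemma 3.2 combines the approximation error and the fluctuation of the counts in one quantity, which obeys a one-step inequality. That inequality is a contraction at the two ends of $[0,1]$. Consequently the refinement from $\log n$ to $\log d$ needs no separate argument, and no exceptional event for atypical counts is needed either.

**Remark 1.1** Several ideas are borrowed. The dyadic construction is that of KMT. Following the counts down a branch, and bounding the error by a sum of squares of independent normal variables, is the usual way to apply Tusnády's inequality; see Pollard (2002, Chapter 10) and the appendix of Krishnapur (2020). That coarse scales contribute little near an endpoint is the idea behind the Mason–van Zwet refinement. A quadratic term like the one in Lemma 3.2 appears in the induction of Chatterjee (2012). Monotone ratios of densities or mass functions are used for related comparisons by Harremoës and Tusnády (2012), Zubkov and Serov (2013) and Krishnapur (2020). What we have not seen elsewhere are the lognormal comparison and the one-step inequality (12).

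**Remark 1.2** Our construction gives $c=1/40$, with large values of $a$ and $b$. For good numerical constants one should turn to Bretagnolle and Massart (1989) and Rio (1994). We do not treat Mason's companion results on the quantile process.

## 2 Two examples of how the bounds can be used

In this section we work on a space as in Theorem 1.2. Nothing here is needed for the proofs.

### 2.1 A moment bound

Integrating (5) with $d=1$ shows that, for $0\le\nu<1/2$ and $0<\gamma<c/\sqrt2$,

$$\sup_{n\ge2}E\exp(\gamma\Delta_{n,\nu}(1))<\infty.$$

By (4) the same is true of the two one-sided distances. This is Proposition 2.2 of Mason (2001a), with a range of $\gamma$ that does not depend on $\nu$.

### 2.2 A logarithmic weight

Let $1\le d\le n/2$. On $[d/n,1-d/n]$ we have $nt(1-t)\ge d/2$. Hence Proposition 1.1 gives, for $x\ge0$,

$$P\Big\{\sup_{d/n\le t\le1-d/n}\frac{|D_n(t)|}{\log(1+nt(1-t))}\ge\lambda+x\Big\}\le4b\,(1+d/2)^{-cx}.$$

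This can serve as a substitute for (5) at the excluded value $\nu=1/2$.

## 3 Proofs of Theorems 1.1 and 1.2

### 3.1 A quantile inequality

Let $Z$ be standard normal with distribution function $\Phi$. For an integer $m\ge0$, let $F_m$ be the binomial $(m,1/2)$ distribution function and put

$$H_m(z)=\min\{k\in\mathbb Z:F_m(k)\ge\Phi(z)\}.$$

Then $H_m(Z)$ is binomial $(m,1/2)$. By symmetry, $H_m(-z)=m-H_m(z)$ for all but finitely many $z$.

**Lemma 3.1.** *Let $S=2H_m(Z)-m$ and $\eta=2+|Z|$. With probability one,*

$$|S-\sqrt m\,Z|\le\eta^2\qquad\text{and}\qquad|S|\le2\sqrt m\,\eta. \tag{7}$$

*Proof.* Put $M=m+2$ and $h(z)=(M/2)\exp(z/\sqrt M)$. The lognormal variable $Y=h(Z)$ has a density $g(y)$ proportional to $y^{-1}\exp\{-(M/2)\log^2(2y/M)\}$. Since $\log v\ge1-1/v$,

$$(\log g)'(y)=\frac My\log\frac M{2y}-\frac1y\ge\frac{m+1}y-2,\qquad y>0. \tag{8}$$

For $k\ge0$ let $p_k=2^{-m}\binom mk$ and $q_k=P\{k-1<Y\le k\}$. If $2\le k\le m$ and $k-1<y\le k$, then (8) gives

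$$\frac{g(y)}{g(y-1)}\ge\exp\Big(\frac{m+1}k-2\Big)\ge\frac{m+1}k-1=\frac{p_k}{p_{k-1}}. \tag{9}$$

Multiplying by $g(y-1)$ and integrating, we get $q_k/p_k\ge q_{k-1}/p_{k-1}$. As $q_0=0$, the ratio $q_k/p_k$ is nondecreasing on $0\le k\le m$, while $p_k=0$ for $k>m$. So the differences $q_k-p_k$ are first negative and then nonnegative. Their sum is zero, and therefore

$$P\{Y\le k\}\le F_m(k),\qquad k=0,1,2,\dots$$

For $k=\lceil h(z)\rceil$ this gives $\Phi(z)\le P\{Y\le k\}\le F_m(k)$. Thus $H_m(z)\le h(z)+1$, that is,

$$S\le4+M\big(e^{Z/\sqrt M}-1\big). \tag{10}$$

When $Z\le\sqrt M$, the inequality $e^x\le1+x+x^2$, valid for $x\le1$, turns (10) into $S\le\sqrt MZ+4+Z^2$. When $Z>\sqrt M$, the same bound holds because $S\le m$. Replacing $Z$ by $-Z$, we conclude that $|S-\sqrt MZ|\le4+Z^2$ almost surely. Since $0<\sqrt M-\sqrt m\le\sqrt2$, the first part of (7) follows.

If $\eta\le\sqrt m$, the first part gives $|S|\le\sqrt m\,\eta+\eta^2\le2\sqrt m\,\eta$. Otherwise $|S|\le m\le\sqrt m\,\eta$. □

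### 3.2 Proof of Theorem 1.1

Fix $n\ge1$, and let $L$ be the integer with $n\le2^L<2n$. We use the closed dyadic subintervals of $[0,1]$ of length at least $2^{-L}$, and call those of length $2^{-L}$ *cells*. Let $B$ be a Brownian bridge. For a dyadic interval $I=[u,v]$ that is not a cell, set

$$Z_I=|I|^{-1/2}\{2B((u+v)/2)-B(u)-B(v)\},\qquad\eta_I=2+|Z_I|.$$

For a cell $J=[u,v]$, set

$$V_J(s)=|J|^{-1/2}\{B(u+s|J|)-(1-s)B(u)-sB(v)\},\qquad0\le s\le1.$$

We need the following textbook properties of $B$. The first is Lévy's midpoint decomposition, which is checked by computing covariances. The second comes from the reflection principle. We write $\|\cdot\|$ for the supremum norm on $[0,1]$.

**Fact 3.1.** *The $Z_I$ are standard normal, the $V_J$ are Brownian bridges, and all of them are mutually independent. Moreover, $P\{\|B\|>x\}\le2\exp(-2x^2)$ for $x\ge0$.*

Define counts recursively, starting from $N_{[0,1]}=n$. The left half of $I$ receives the count $H_{N_I}(Z_I)$, and the right half receives the rest of $N_I$. The counts in any generation depend only on the $Z_I$ of earlier generations. Given these, the counts are split by independent binomial $(N_I,1/2)$ variables, exactly as for a uniform sample.

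Using additional randomness, place $N_J$ independent uniform points in each cell $J$, and list all $n$ points in uniformly random order. The result is a sample $U_1,\dots,U_n$ of independent uniform variables, which almost surely has $N_I$ points in each $I$. Let $D=D_n$ be given by (1) with $B_n=B$, and note that $D(0)=D(1)=0$.

For $I=[u,v]$ define

$$r_I=\big|\sqrt{N_I}-\sqrt{n|I|}\big|,\qquad\Psi(I)=\max\{|D(u)|,|D(v)|\}+r_I^2. \tag{11}$$

In particular $\Psi([0,1])=0$.

**Lemma 3.2.** *If $I'$ is one of the two halves of $I$, then almost surely*

$$\Psi(I')\le\theta\,\Psi(I)+9\eta_I^2, \tag{12}$$

*where $\theta=3/4$ if $I'$ contains $0$ or $1$, and $\theta=1$ otherwise.*

*Proof.* Let $I=[u,v]$, drop the subscript $I$, and put $S=2H_N(Z)-N$. Then $2N_{I'}=N\pm S$. For $N>0$, the second part of (7) gives

$$|\sqrt{N\pm S}-\sqrt N|\le|S|/\sqrt N\le2\eta,$$

and for $N=0$ the left side vanishes. Hence $\sqrt2\,r_{I'}\le r+2\eta$.

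Let $\ell$ be the affine function that agrees with $D$ at $u$ and $v$. At the midpoint of $I$, the first part of (7) gives

$$|D-\ell|=\tfrac12\big|S-\sqrt{n|I|}\,Z\big|\le\tfrac12(\eta^2+r\eta).$$

Combining the two estimates, and using $\frac52r\eta\le\frac14r^2+\frac{25}4\eta^2$, we obtain

$$\Psi(I')\le\max_{I'}|\ell|+\tfrac12(\eta^2+r\eta)+\tfrac12(r+2\eta)^2\le\max_{I'}|\ell|+\tfrac34r^2+9\eta^2.$$

Now $\max_{I'}|\ell|\le\max\{|D(u)|,|D(v)|\}$. If $I'$ contains $0$ or $1$, then $\ell$ vanishes at that point, and this last bound can be halved. □

Consider the $k$th cell from the left, $J=[(k-1)2^{-L},k2^{-L}]$, and its chain of dyadic ancestors

$$J=I_0\subset I_1\subset\dots\subset I_L=[0,1].$$

The interval $I_i$ contains $0$ as soon as $i\ge j:=\lceil\log_2k\rceil$. Iterating (12) therefore gives

$$\Psi(J)\le9\sum_{i=1}^Lw_i\eta_{I_i}^2,\qquad w_i=(3/4)^{\max(i-1-j,\,0)}. \tag{13}$$

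The weights satisfy $0<w_i\le1$ and $\sum_iw_i\le j+4\le\log_2k+5$.

On $J$, the function $nG_n$ differs from its affine interpolant by at most $N_J$. Since $n|J|\le1$, the function $\sqrt nB$ differs from its affine interpolant by at most $\|V_J\|$, and also $N_J\le(r_J+1)^2\le2r_J^2+2$. It follows that

$$\sup_J|D|\le2\Psi(J)+2+\|V_J\|. \tag{14}$$

Take $c=1/40$, so that $18c<1/2$. Then the absolute constants

$$\kappa=E\exp\{18c(2+|Z|)^2\},\qquad K=E\exp\{c(2+\|B\|)\},\qquad\rho=\log_2\kappa$$

are finite and positive. By (13), (14), the independence in Fact 3.1, and Jensen's inequality $EX^w\le(EX)^w$ for $X\ge0$ and $0<w\le1$,

$$E\exp\Big(c\sup_J|D|\Big)\le K\prod_{i=1}^L\kappa^{w_i}\le K\kappa^5k^\rho.$$

For $1\le d\le n$, the interval $[0,d/n]$ is covered by the first $\lceil2^Ld/n\rceil\le3d$ cells. Summing over them,

$$E\exp\Big(c\sup_{0\le t\le d/n}|D(t)|\Big)\le K\kappa^5(3d)^{\rho+1}.$$

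Markov's inequality now gives (2), with $a=(\rho+1)/c$ and $b=3^{\rho+1}K\kappa^5$. Numbering the cells from the right gives (3).

It remains to use one sequence of uniform variables for all $n$. Since $C[0,1]$ is Polish, the construction for sample size $n$ yields a regular conditional law of $B$ given $(U_1,\dots,U_n)$. Start with an infinite sequence of independent uniform variables and, given that sequence, draw $B_1,B_2,\dots$ independently from these conditional laws. Each $(U_1,\dots,U_n,B_n)$ then has the law constructed above. □

### 3.3 Proofs of Proposition 1.1 and Theorem 1.2

From here on we use only (2) and (3), so the space and the constants $a,b,c$ may be any for which these hold.

Taking $t=0$ in (6) shows that $R_n\ge0$. For $1\le k\le n$, let $T_k$ be the supremum of $|D_n(t)|$ over those $t$ with $\min(t,1-t)\le k/n$. Any $t\in[0,1]$ belongs to this set for

$$k=1+\lfloor n\min(t,1-t)\rfloor\le1+2nt(1-t)\le(1+nt(1-t))^2.$$

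Hence $R_n\le\max_{k\le n}\{T_k-(a+2/c)\log k\}$, and (2) and (3) give

$$P\{R_n\ge x\}\le\sum_{k=1}^n2bk^{-2}e^{-cx}\le4be^{-cx},\qquad x\in\mathbb R. \tag{15}$$

This proves Proposition 1.1.

Now put $\varepsilon=1/2-\nu$. For $y\ge0$ we have $\varepsilon\log(1+y)\le(1+y)^\varepsilon-1\le y^\varepsilon$, so that

$$|D_n(t)|\le R_n+(\lambda/\varepsilon)(nt(1-t))^\varepsilon,\qquad 0\le t\le1.$$

The three weighted distances are suprema of $|D_n(t)|$ divided by $(nt)^\varepsilon$, $(n(1-t))^\varepsilon$ and $(nt(1-t))^\varepsilon$. On the respective ranges of $t$, these divisors are at least $d^\varepsilon$, $d^\varepsilon$ and $(d/2)^\varepsilon\ge d^\varepsilon/\sqrt2$. Therefore

$$\Delta^{(i)}_{n,\nu}(d)\le\frac\lambda\varepsilon+\frac{R_n}{d^\varepsilon}\quad(i=1,2),\qquad\Delta_{n,\nu}(d)\le\frac\lambda\varepsilon+\frac{\sqrt2\,R_n}{d^\varepsilon}.$$

Since $C_\nu=c\lambda/\varepsilon$, applying (15) at the points $d^\varepsilon(x-\lambda/\varepsilon)$ and $d^\varepsilon(x-\lambda/\varepsilon)/\sqrt2$ yields (4) and (5). □
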